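# On the Optimal Universal Approximation Ratio for Differentially Private Count-Range Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeng, Cai, Lu and Naughton showed that no $\alpha$-differentially private mechanism is optimal for all consumers of a count-range query, and that the geometric mechanism is within a factor of 2 of optimal for each of them. We determine the best possible factor for every $\alpha$. It is always less than 2. It equals $2(\alpha+1)/(\alpha+2)$ when $\alpha\ge\sqrt2$, and tends to $\sqrt2$ as $\alpha\to1$. The geometric mechanism attains it, and no mechanism has a better worst case, even one that is designed for the query and serves only two consumers. More generally, we find the optimal factor for yes/no questions about a count whose answer changes $k$ times. This factor is also less than 2, and tends to $2\cos(\pi/(k+2))$ as $\alpha\to1$. Finally, we prove that under $(\alpha,\delta)$-differential privacy with $0<\delta<1/2$, the optimal factor for count-range queries is exactly 2.

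**Categories and Subject Descriptors:** H.2.0 [Database Management]: General—*Security*

**General Terms:** Algorithms, Security, Theory

## 1. INTRODUCTION

A database of personal records often has many users who want to know the same thing but disagree about which mistakes matter. Under differential privacy, answering each of them separately uses up the privacy budget. It is better to randomize once and let each user interpret the result in her own way. For count queries with monotone losses this costs nothing: Ghosh et al. [7] proved that one output of the geometric mechanism serves every consumer as well as a mechanism built for her alone.

Zeng et al. [12] studied this question for *count-range queries*, which report whether a count lies in an interval $[\theta_1,\theta_2]$. They proved that no single mechanism is optimal for all consumers. They also proved that the geometric mechanism gives each consumer at most twice her optimal weighted error. These results leave open how large the unavoidable loss is, and whether some other mechanism should be deployed.

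We settle both questions. For privacy parameter $\alpha=e^{\varepsilon}$, the optimal ratio for count-range queries is

$$\beta_2=\frac{2(\alpha+1)}{\alpha^{m+1}+2\alpha^{-m}},\qquad m=\lfloor\log_\alpha\sqrt2\rfloor. \tag{1}$$

For $\varepsilon=0.1$, $0.5$ and $1$, this is about $1.416$, $1.452$ and $1.576$. We prove that the geometric mechanism achieves this ratio for every range and every database size. We also prove that the ratio of any mechanism is at least $\beta_2$, less a term that vanishes exponentially in the width of the range. Thus the positive and the negative result of [12] can both be strengthened until they meet.

Next, we consider arbitrary conditions on a count, such as membership in a union of ranges. The worst case is governed by the number $k$ of places where the answer changes. We determine the optimal ratio $\beta_k$ for every $k$ and $\alpha$, and the geometric mechanism attains all of these ratios at once. The case $k=1$, where the ratio is 1, is the theorem of [12] on threshold queries.

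Finally, we show that the improvement over 2 is special to pure differential privacy. With any additive slack $0<\delta<1/2$, the optimal ratio for count-range queries is exactly 2.

Section 2 sets up the model. Section 3 proves the upper and lower bounds for pure differential privacy, and Section 4 treats $\delta>0$. Section 5 reviews related work, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Queries and Diff. Privacy

We use the model of [12]. A database has $n$ rows, and two databases are *neighbors* if they differ in one row. We fix a non-constant predicate on rows. The *count* of a database is the number of its rows that satisfy the predicate, an element of $N=\{0,\dots,n\}$.

**Definition 1.** *(Count-set query): A count-set query is a set $S$ with $\emptyset\ne S\subsetneq N$. Its answer is* yes *if the count is in $S$, and* no *otherwise. Two counts* disagree *if exactly one of them is in $S$. The query has $k$* boundaries *if exactly $k$ pairs $i,i+1$ disagree.*

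The boundaries cut $N$ into *blocks* $B_0,\dots,B_k$, numbered from left to right. A count-range query $S=[\theta_1,\theta_2]$ has at most two boundaries, and a threshold query has one.

Fix $\alpha>1$, and write $\eta=1/(\alpha+1)$. A mechanism $A$ is *$\alpha$-differentially private* [5] if $\Pr[A(\tau)\in E]\le\alpha\Pr[A(\tau')\in E]$ for all neighbors $\tau,\tau'$ and all events $E$. It is *count-oriented* if its output distribution depends only on the count. A count-oriented yes/no mechanism is described by its probability $\phi(i)$ of saying *yes* at count $i$, and it is private exactly when $\phi$ is legal.

**Definition 2.** *(Legal function [12]): A function $\phi:N\to[0,1]$ is* legal *if $\phi(i')\le\alpha\phi(i)$ and $1-\phi(i')\le\alpha(1-\phi(i))$ whenever $|i-i'|=1$.*

### 2.2 Utility Model

The error of $\phi$ at count $i$ is $e_\phi(i)=1-\phi(i)$ for $i\in S$, and $e_\phi(i)=\phi(i)$ for $i\notin S$. A consumer has a prior and an error penalty function. Only their product matters, so we identify her with a weight function $w:N\to[0,\infty)$. Her weighted error and her optimum are

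$$err_w(\phi)=\sum_{i\in N}w(i)e_\phi(i),\qquad opt(w)=\min_{\phi\text{ legal}}err_w(\phi).$$

A mechanism that is not count-oriented is charged at count $i$ its largest error over the databases with that count. Such mechanisms offer no advantage. As in [12], fix databases $\tau_0,\dots,\tau_n$ such that $\tau_i$ has count $i$ and consecutive ones are neighbors. Running $A(\tau_i)$ whenever the count is $i$ preserves privacy and increases no error, whatever post-processing follows. We therefore take all mechanisms to be count-oriented.

### 2.3 Multiple Consumers

The database runs one *deployed mechanism* $A$, whose output space is arbitrary. A *transformation* $t$ maps each output to a probability of saying *yes*. The *induced* function $i\mapsto\mathbb E[t(A(i))]$ is legal when $A$ is private. A mechanism that outputs a tuple of answers, one for each consumer, is a special case.

Let $err_w(A)$ be the least weighted error of an induced function. If $\pi_i$ is the density of $A(i)$ with respect to a common measure, then choosing the cheaper answer at each output gives

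$$err_w(A)=\int\min\Big\{\sum_{i\in S}w(i)\pi_i,\ \sum_{i\notin S}w(i)\pi_i\Big\}. \tag{2}$$

**Definition 3.** *($\gamma$-approximate mechanism [12]): $A$ is* $\gamma$-approximate *for a consumer $w$ if $err_w(A)\le\gamma\cdot opt(w)$. It is $\gamma$-approximate for a query if this holds for every consumer of that query.*

The *range-restricted geometric mechanism* $M$ of [7] maps count $i$ to $z\in N$ with probability

$$M_{i,z}=\begin{cases}\frac{\alpha}{\alpha+1}\,\alpha^{-|z-i|}&\text{if }z\in\{0,n\},\\[2pt] \frac{\alpha-1}{\alpha+1}\,\alpha^{-|z-i|}&\text{if }0<z<n.\end{cases}$$

A transformation for $M$ is a vector $t\in[0,1]^N$, and it induces the function $Mt$.

## 3. THE OPTIMAL RATIO FOR COUNT-RANGE AND COUNT-SET QUERIES

We first define the ratio and state the main theorem. We then prove the upper bound and the lower bound, and end with what they imply for a single fixed range.

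### 3.1 The Optimal Ratio

Let $h:(0,\infty)\to(0,\infty)$ equal $1/x$ at the integer powers of $\alpha$ and be linear between consecutive powers. Then $h$ is continuous, convex and strictly decreasing, and $h(x)\ge1/x$. Its graph is symmetric about the diagonal, so $h(h(x))=x$. For every integer $u$ and every $x>0$,

$$\alpha^{-u}x+\alpha^{u+1}h(x)\ge\alpha+1,\quad\text{with equality if }\alpha^u\le x\le\alpha^{u+1}. \tag{3}$$

Indeed, equality holds at $\alpha^u$ and $\alpha^{u+1}$, and hence between them. Convexity gives the inequality elsewhere.

For $b>0$ consider the recurrence

$$r_0(b)=b,\qquad r_j(b)=b-h(r_{j-1}(b)), \tag{4}$$

where $r_j(b)$ is defined only if the earlier terms are positive.

**Lemma 1.** *For each $k\ge1$ there is a unique $\beta_k$ with $r_k(\beta_k)=0$, and $1=\beta_1<\beta_2<\dots<2$. At $b=\beta_k$ we have $2>r_0>\dots>r_{k-1}>1/2$.*

*Proof.* Put $\beta_0=0$. We show by induction that $r_k$ is defined and positive exactly on an interval $(\beta_k,\infty)$, that it is continuous and strictly increasing there with limit 0 at $\beta_k$, and that $r_k(2)>1$. This is clear for $k=0$.

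Suppose it holds for $k-1$. Then $r_k$ is defined, continuous and strictly increasing on $(\beta_{k-1},\infty)$, and it tends to $-\infty$ at the left endpoint. Also $r_k(2)>2-h(1)=1$. So $r_k$ has a unique zero $\beta_k\in(\beta_{k-1},2)$, which completes the induction. Since $h(1)=1$, we have $\beta_1=1$.

The terms of (4) decrease, because $r_1<r_0$ and $x\mapsto b-h(x)$ is strictly increasing. At $b=\beta_k$ we have $h(r_{k-1})=\beta_k$, so $r_{k-1}=h(\beta_k)\ge1/\beta_k>1/2$. □

**Theorem 1.** *Let $\alpha>1$ and $k\ge1$.*

1. *For every $n$, the mechanism $M$ is $\beta_k$-approximate for every count-set query with at most $k$ boundaries.*
2. *For every $\gamma<\beta_k$, there are an $n$ and a query with $k$ boundaries for which no $\alpha$-differentially private mechanism is $\gamma$-approximate. For $k=2$ this query is a count-range query.*

Part 1 is proved in Section 3.2 and part 2 in Section 3.3. Before that, we evaluate the ratio. For the rest of Section 3 we fix $k$ and write $r_j=r_j(\beta_k)$. We set $l_0=0$ and $l_j=h(r_{j-1})$ for $1\le j\le k$. Then

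$$l_j+r_j=\beta_k\ \ (0\le j\le k),\qquad l_0=r_k=0,\qquad l_0<l_1<\dots<l_k. \tag{5}$$

**Proposition 1.** *The ratio $\beta_2$ is given by* (1). *In particular, $\beta_2=2(\alpha+1)/(\alpha+2)$ for $\alpha\ge\sqrt2$. For every $k$,*

$$2\cos\frac{\pi}{k+2}\ \le\ \beta_k\ \le\ \frac{\alpha+1}{\sqrt\alpha}\cos\frac{\pi}{k+2}.$$

*Proof.* For $k=2$ we have both $r_1=\beta_2-h(\beta_2)$ and $r_1=h(\beta_2)$. So $\beta_2$ is the zero of the increasing function $x-2h(x)$. At $x=\alpha^u$, this function is at most 0 exactly when $\alpha^u\le\sqrt2$. Hence $\alpha^m\le\beta_2<\alpha^{m+1}$. The equality case of (3), with $h(\beta_2)=\beta_2/2$, now gives (1). For $\alpha>\sqrt2$ we have $m=0$, and at $\alpha=\sqrt2$ both expressions equal $\sqrt2$.

For general $k$, let $c=(\alpha+1)/(2\sqrt\alpha)$. The equality case of (3) and the AM-GM inequality give $xh(x)\le c^2$, and we know that $xh(x)\ge1$. Let $J$ be the symmetric matrix indexed by $0,\dots,k$ whose only nonzero entries are

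$$J_{j-1,j}=J_{j,j-1}=\sqrt{r_{j-1}l_j}\in[1,c].$$

Let $y$ be a positive vector with $y_j/y_{j-1}=\sqrt{r_{j-1}/l_j}$. By (5), $(Jy)_j=(l_j+r_j)y_j=\beta_ky_j$. By the Perron–Frobenius theorem, $\beta_k$ is the spectral radius of $J$. The spectral radius of a nonnegative matrix is monotone in its entries, and that of the path on $k+1$ vertices is $2\cos(\pi/(k+2))$. Both bounds follow. □

### 3.2 An Optimal Approximate Mechanism

We prove a stronger form of part 1 of Theorem 1, in which the errors are compared at every count separately.

**Theorem 2.** *Let $S$ have $k$ boundaries. For every legal $\phi$ there is a transformation $t$ such that $e_{Mt}(i)\le\beta_k\,e_\phi(i)$ for all $i\in N$.*

Part 1 follows by taking $\phi$ to be optimal for the consumer, since $\beta_k$ increases with $k$. The consumer does not have to construct this $t$. The rule behind (2) is at least as good for her.

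#### 3.2.1 Discussion on the Recurrence

We start with an informal explanation, which the proof does not rely on. Suppose a consumer says *yes* when the noisy count falls in an interval. A count in the middle of the interval can be pushed out by noise in either direction, while an optimal legal function pays for only one direction. This accounts for a factor of 2.

The consumer can reduce this error by widening the interval. Moving an endpoint by one position divides the errors on one side of it by $\alpha$, and multiplies those on the other side by $\alpha$. Random endpoints give the trade-off $(x,h(x))$.

In (5), $l_j$ and $r_j$ are the factors that block $B_j$ pays for noise to the left and to the right. The recurrence makes their sum the same in every block. For $\alpha=2$ and $k=2$, the three pairs $(l_j,r_j)$ are $(0,\frac32)$, $(\frac34,\frac34)$ and $(\frac32,0)$.

This picture is not accurate when the errors are large or the endpoints are close together. The proof therefore obtains $t$ indirectly.

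#### 3.2.2 Functions Induced by the Geometric Mechanism

Define a matrix $L$ by

$$(Lf)(0)=\frac{\alpha f(0)-f(1)}{\alpha-1},\qquad (Lf)(n)=\frac{\alpha f(n)-f(n-1)}{\alpha-1},$$

$$(Lf)(z)=\frac{(\alpha^2+1)f(z)-\alpha f(z-1)-\alpha f(z+1)}{(\alpha-1)^2}\quad(0<z<n).$$

Substituting the columns of $M$ shows that $LM=I$. Also $L\mathbf 1=\mathbf 1$. The off-diagonal entries of $L$ are nonpositive, so

$$f\le g\ \text{ and }\ f(z)=g(z)\quad\Longrightarrow\quad(Lf)(z)\ge(Lg)(z). \tag{6}$$

Let $\mathcal C=\{f\in\mathbb R^N: Lf\ge0\}$. This is a convex cone, and by (6) it is closed under pointwise minima. It contains $\mathbf 1$. It also contains $z\mapsto\alpha^{z}$ and $z\mapsto\alpha^{-z}$, which are positive multiples of columns of $M$.

**Lemma 2.** *If $U,W\in\mathcal C$ and $U+W\ge\mathbf 1$, then there is a transformation $t$ with $\mathbf 1-W\le Mt\le U$.*

*Proof.* The set $\{f\in\mathcal C:\mathbf 1-W\le f\le U\}$ is compact and contains $U$. Let $f$ minimize $\sum_z f(z)$ over this set, and put $t=Lf$. Then $t\ge0$ and $Mt=f$.

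Suppose that $t(z)>1$ for some $z$. If $f(z)>1-W(z)$, we can lower $f(z)$ slightly. This keeps $(Lf)(z)$ positive and decreases no other entry of $Lf$, which contradicts minimality. So $f(z)=1-W(z)$. Applying (6) to $\mathbf 1-W\le f$ gives $t(z)\le1-(LW)(z)\le1$, again a contradiction. □

#### 3.2.3 Pairs of Counts

We next describe the errors that privacy permits at two counts at distance $d\ge1$. Define the points

$$v_{-1}=(1,0),\qquad v_q=(\eta\alpha^{-q},\ \eta\alpha^{q+1-d})\ \ (0\le q<d),\qquad v_d=(0,1).$$

**Lemma 3.** *Let $\phi$ be legal, and let $i$ and $i'=i+d$ disagree. Put $e=e_\phi(i)$ and $e'=e_\phi(i')$. Then*

$$\alpha^{q}e+\alpha^{d-q}e'\ge1\qquad(q=0,\dots,d). \tag{7}$$

*Moreover, for some $q\in\{0,\dots,d\}$ and some $e''\le e'$, the point $(e,e'')$ lies on the segment from $v_{q-1}$ to $v_q$.*

*Proof.* Exchanging *yes* and *no* if necessary, assume that $i\notin S$. Then $\phi(i+q)\le\alpha^qe$ and $1-\phi(i+q)\le\alpha^{d-q}e'$. Adding these gives (7).

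The first coordinates of $v_{-1},\dots,v_d$ decrease from 1 to 0. So some segment $v_{q-1}v_q$ contains a point of the form $(e,e'')$. Both endpoints of this segment satisfy the $q$-th inequality of (7) with equality. Hence so does $(e,e'')$, and $e''\le e'$. □

For a count $i\in B_j$ and an error level $x\in[0,1]$, define functions $H_i$ and $P_i^x$ on $N$ by

$$H_i(z)=l_j\alpha^{i-z}+r_j\alpha^{z-i},$$

$$P_i^x=\begin{cases}\min\{\mathbf 1,\ xH_i\}&\text{if }0\le x\le\eta,\\[2pt] \frac{x-\eta}{1-\eta}\,\mathbf 1+\frac{1-x}{1-\eta}\,P_i^{\eta}&\text{if }\eta<x\le1.\end{cases}$$

They have three properties.

- **(P1)** $P_i^x\in\mathcal C$ and $0\le P_i^x\le\mathbf 1$.
- **(P2)** For fixed $z$, the value $P_i^x(z)$ is nondecreasing in $x$. It is concave on $[0,\eta]$ and affine on $[\eta,1]$.
- **(P3)** $P_i^x(i)\le\beta_kx$.

Property (P1) follows from the closure properties of $\mathcal C$, and (P2) from the definition and $P_i^\eta\le\mathbf 1$. For (P3), note that $H_i(i)=\beta_k$ by (5). This proves (P3) for $x\le\eta$. It also holds at $x=1$, since $\beta_k\ge1$, and hence on $[\eta,1]$.

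**Lemma 4.** *If $\phi$ is legal and $i<i'$ disagree, then $P_i^{e_\phi(i)}+P_{i'}^{e_\phi(i')}\ge\mathbf 1$.*

*Proof.* Let $d=i'-i$, and let $i\in B_j$ and $i'\in B_{j'}$. Then $j<j'$, so $r_j>0$ and $l_{j'}\ge l_{j+1}=h(r_j)$. Fix $z\in N$, and put $\Phi(x,y)=P_i^x(z)+P_{i'}^y(z)$.

We first show that $\Phi(v_q)\ge1$ for all $q$. For $q=-1$ and $q=d$, one of the two terms equals 1. For $0\le q<d$, both coordinates of $v_q$ are at most $\eta$. If either term equals 1 we are done. Otherwise, with $u=i+q-z$,

$$\Phi(v_q)=\eta\alpha^{-q}H_i(z)+\eta\alpha^{q+1-d}H_{i'}(z)\ \ge\ \eta\big(\alpha^{-u}r_j+\alpha^{u+1}l_{j'}\big)\ \ge\ 1,$$

where the last step uses $l_{j'}\ge h(r_j)$ and (3).

Along a segment $v_{q-1}v_q$, each coordinate stays within $[0,\eta]$ or within $[\eta,1]$. By (P2), $\Phi$ is concave along the segment, so $\Phi\ge1$ on all of it. Since $\Phi$ is nondecreasing in $y$, Lemma 3 gives $\Phi(e_\phi(i),e_\phi(i'))\ge1$. □

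*Proof of Theorem 2.* Let

$$U=\min_{i\notin S}P_i^{e_\phi(i)},\qquad W=\min_{i\in S}P_i^{e_\phi(i)}.$$

Both functions lie in $\mathcal C$ by (P1), and $U+W\ge\mathbf 1$ by Lemma 4. Take $t$ from Lemma 2 and apply (P3). For $i\notin S$ we get $(Mt)(i)\le U(i)\le\beta_ke_\phi(i)$. For $i\in S$ we get $1-(Mt)(i)\le W(i)\le\beta_ke_\phi(i)$. □

### 3.3 A Non-Existence Result

We now show that no mechanism can improve on $\beta_k$, even if it knows the query and the consumers in advance.

**Theorem 3.** *Let $s\ge1$ be an integer and $d=2s+1$. Let $S$ be a count-set query, and let $c_j=c_0+jd\in N$ for $0\le j\le k$. Suppose that $c_{j-1}$ and $c_j$ disagree for $1\le j\le k$, and that $c_j-1$ and $c_j$ disagree for $2\le j\le k$. Then there are $k$ consumers of $S$ with the following property. If an $\alpha$-differentially private mechanism is $\gamma$-approximate for all of them, then*

$$\gamma\ \ge\ \frac{\beta_k}{1+(\alpha+1)\alpha^{-s}}. \tag{8}$$

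The case $k=2$ shows the idea. One consumer wants to tell the middle count $c_1$ from both $c_0$ and $c_2$. She would be best served if $c_0$ and $c_2$ tended to produce the same outputs, since $c_1$ would then have only one set of outputs to avoid. The other consumer wants to tell $c_0$ from $c_2-1$, and serving her rules this out. The next lemma lets us account for the conflict one output at a time.

**Lemma 5.** *For nonnegative numbers $g_0,\dots,g_k$,*

$$\sum_{j=1}^k\min\{g_{j-1},g_j\}\ \le\ \min\Big\{\sum_{j\text{ even}}g_j,\sum_{j\text{ odd}}g_j\Big\}+\sum_{j=1}^{k-1}\min\{g_{j-1},g_{j+1}\}.$$

*Proof.* Put $\mu_j=\min\{g_{j-1},g_j\}$ for $1\le j\le k$, and $\mu_0=\mu_{k+1}=0$. Since $\max\{\mu_j,\mu_{j+1}\}\le g_j$, we have

$$\mu_j+\mu_{j+1}\le g_j+\min\{\mu_j,\mu_{j+1}\}\qquad(0\le j\le k).$$

The last term is 0 for $j\in\{0,k\}$, and is at most $\min\{g_{j-1},g_{j+1}\}$ otherwise. Sum over the even $j$, or over the odd $j$. In either case each of $\mu_1,\dots,\mu_k$ appears exactly once on the left. □

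*Proof of Theorem 3.* If $\alpha^{s+1}<2$, then the right side of (8) is less than 1. In that case the consumer $w=\mathbf 1$ suffices, because her optimum is positive by (7). So assume that $\alpha^{s+1}\ge2$, and put $\lambda=\eta\alpha^{-s}$.

*The consumers.* For $1\le j\le k$ let $u_j=\lfloor\log_\alpha r_{j-1}\rfloor$. By Lemma 1, $-s-1\le u_j\le s$. Choose positive numbers $a_0,\dots,a_k$ with sum 1 and $a_j/a_{j-1}=\alpha^{2u_j+1}$.

- Consumer $w_0$ puts weight $a_j$ on $c_j$ for each $j$.
- For $1\le j<k$, consumer $w_j$ puts weight $a_{j-1}$ on $c_{j-1}$ and weight $\alpha a_{j+1}$ on $c_{j+1}-1$. These two counts disagree, and their distance is $4s+1$.

All other weights are 0.

*Their optima.* Consecutive terms of the sequence

$$\eta\alpha^{-s},\ \dots,\ \eta\alpha^{-1},\ \eta,\ 1-\eta,\ 1-\eta\alpha^{-1},\ \dots,\ 1-\eta\alpha^{-s}$$

satisfy the conditions of Definition 2. The sequence goes from $\lambda$ to $1-\lambda$ in $d$ steps. Run it alternately upward and downward between the counts $c_j$, and keep the function constant outside $[c_0,c_k]$. This gives a legal function with error $\lambda$ at every $c_j$, so $opt(w_0)\le\lambda$. The same sequence with $2s$ in place of $s$ has $4s+1$ steps, and gives $opt(w_j)\le\eta\alpha^{-2s}(a_{j-1}+\alpha a_{j+1})$ for $j\ge1$. Therefore

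$$\sum_{j=0}^{k-1}opt(w_j)\ \le\ \lambda+\alpha^{-2s}. \tag{9}$$

*Their errors under a common mechanism.* Let $A$ be $\alpha$-differentially private, with densities $\pi_i$, and put $g_j=a_j\pi_{c_j}$. Fix $j\in\{1,\dots,k\}$ and write $u=u_j$. Then $(a_{j-1},a_j)=\kappa(\alpha^{-u},\alpha^{u+1})$ for some $\kappa>0$. For any legal $\phi$, inequality (7) with $q=s-u\in[0,d]$ gives

$$a_{j-1}e_\phi(c_{j-1})+a_je_\phi(c_j)\ \ge\ \kappa\alpha^{-s}\ =\ \lambda\kappa(\alpha+1)\ =\ \lambda(a_{j-1}r_{j-1}+a_jl_j).$$

The last step is the equality case of (3) at $x=r_{j-1}$. By (2), there is a function $\phi$ induced by $A$ for which the left side equals $\int\min\{g_{j-1},g_j\}$. Summing over $j$ and using (5),

$$\sum_{j=1}^k\int\min\{g_{j-1},g_j\}\ \ge\ \lambda\sum_{j=0}^ka_j(l_j+r_j)\ =\ \lambda\beta_k.$$

Now integrate Lemma 5. By (2), the first term on its right side integrates to $err_{w_0}(A)$. Privacy gives $\pi_{c_{j+1}}\le\alpha\pi_{c_{j+1}-1}$ almost everywhere, so (2) also gives $\int\min\{g_{j-1},g_{j+1}\}\le err_{w_j}(A)$ for $1\le j<k$. Hence

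$$\sum_{j=0}^{k-1}err_{w_j}(A)\ \ge\ \lambda\beta_k. \tag{10}$$

If $A$ is $\gamma$-approximate for every $w_j$, then (9) and (10) give $\lambda\beta_k\le\gamma(\lambda+\alpha^{-2s})$. This is (8). □

To obtain part 2 of Theorem 1, take $n=kd$, $c_j=jd$ and $S=\{i\in N:\lfloor i/d\rfloor\text{ is odd}\}$, with $s$ sufficiently large. This query has $k$ boundaries, and for $k=2$ it is the range $[d,2d-1]$. The proof of Theorem 1 is complete.

### 3.4 Mechanisms for a Fixed Range

The lower bound is not confined to specially chosen queries. Every wide range away from the ends of $N$ is close to the worst case.

**Corollary 1.** *Let $\theta_1\ge4$, $\theta_2<n$ and $\Delta=\theta_2-\theta_1\ge2$. The best ratio $\gamma^*$ of any $\alpha$-differentially private mechanism for the query $[\theta_1,\theta_2]$ satisfies*

$$\frac{\beta_2}{1+(\alpha+1)\alpha^{-\lceil\Delta/4\rceil}}\ \le\ \gamma^*\ \le\ \beta_2.$$

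*Two consumers suffice for the lower bound.*

*Proof.* Let $s=\lceil\Delta/4\rceil$. Then $\Delta\le4s\le\Delta+3$ and $2s\le\Delta$. Apply Theorem 3 with $c_2=\theta_2+1$, $c_1=\theta_2-2s\in[\theta_1,\theta_2]$ and $c_0=\theta_2-4s-1\in[\theta_1-4,\theta_1-1]$. The upper bound is Theorem 2. □

Some dependence on the width is necessary. If $\Delta$ is much smaller than $1/\ln\alpha$, a mechanism designed for the range is nearly optimal for all of its consumers.

**Proposition 2.** *Let $dist(i)$ be the distance from the count $i$ to $[\theta_1,\theta_2]$, and let $b=\lceil(\theta_2-\theta_1)/2\rceil$. Applying $M$ to $dist(i)$ is $\alpha$-differentially private and $\alpha^b$-approximate for the query $[\theta_1,\theta_2]$.*

*Proof.* Privacy holds because $dist$ changes by at most 1 between neighbors. Let $\phi$ be legal, and extend it to all integers by keeping it constant beyond each end of $N$. Let $c=\lfloor(\theta_1+\theta_2)/2\rfloor$, and put $\psi(x)=\min\{\phi(c-x),\phi(c+x)\}$ for $x\in N$. As a minimum of two legal functions, $\psi$ is legal.

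Every count $i$ is within distance $b$ of $c-dist(i)$ or of $c+dist(i)$. So $\psi(dist(i))\le\alpha^b\phi(i)$ for $i$ outside the range, and $1-\psi(0)\le\alpha^b(1-\phi(i))$ for $i$ inside it. Now apply Theorem 2 to $\psi$ and the query $\{0\}$, for which the ratio is $\beta_1=1$. □

## 4. THE OPTIMAL RATIO UNDER APPROXIMATE DIFF. PRIVACY

A mechanism is *$(\alpha,\delta)$-differentially private* if $\Pr[A(\tau)\in E]\le\alpha\Pr[A(\tau')\in E]+\delta$ for all neighbors and all events. In this section both the deployed mechanism and each consumer's optimum are held to this definition. Let

$$T(x)=\min\Big\{\alpha x+\delta,\ 1-\frac{1-x-\delta}{\alpha},\ 1\Big\}.$$

A function $\phi:N\to[0,1]$ is now *legal* if $\phi(i')\le T(\phi(i))$ whenever $|i-i'|=1$. The rest of Section 2 is unchanged. On $[0,1]$, the map $T$ is nondecreasing and $\alpha$-Lipschitz, and $T(x)\ge\min\{1,x+\delta/\alpha\}$. We write $T^d$ for its $d$-th iterate.

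**Theorem 4.** *Let $\alpha>1$ and $0<\delta<1/2$. For every $n$, there is an $(\alpha,\delta)$-differentially private mechanism that is 2-approximate for all count-set queries. There is a count-range query for which no $(\alpha,\delta)$-differentially private mechanism is $\gamma$-approximate with $\gamma<2$.*

### 4.1 An Approximate Mechanism

We use the Tulap noise of Awan and Slavković [1, Definition 4.1, Theorem 4.3 and Lemma 6.1]. This is a symmetric random variable $Y$, supported on an interval $[-R,R]$, with the following properties.

- Releasing the count plus $Y$ is $(\alpha,\delta)$-differentially private.
- The distribution function $F$ of $Y$ is continuous, and is strictly increasing on $[-R,R]$.
- $F(x+1)=T(F(x))$ whenever $F(x)>0$, and hence, by continuity, for all $x\ge-R$.

*Proof of the upper bound in Theorem 4.* Let $\phi$ be legal. For each $i$ with $e_\phi(i)<1/2$, define $\rho_i\in(0,R]$ by $F(-\rho_i)=e_\phi(i)$, and let $I_i=(i-\rho_i,\,i+\rho_i)$. If $i\notin S$ and $i'\in S$ are two such counts, at distance $d$, then

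$$F(\rho_{i'})=\phi(i')\le T^d(\phi(i))=F(d-\rho_i).$$

So $\rho_i+\rho_{i'}\le d$, and $I_i$ and $I_{i'}$ are disjoint.

Answer *yes* exactly when the noisy count lies in some $I_{i'}$ with $i'\in S$. If $e_\phi(i)<1/2$, the error at count $i$ is at most $\Pr[|Y|\ge\rho_i]=2e_\phi(i)$. At every other count it is at most $1\le2e_\phi(i)$. □

### 4.2 A Non-Existence Result

*Proof of the lower bound in Theorem 4.* Let $d$ be the largest integer with $T^d(0)<1$. It exists because $\delta>0$. It is at least 2, because $T(0)=\delta$ and $T(\delta)\le1-(1-2\delta)/\alpha<1$. Put $\lambda=1-T^d(0)>0$. Take $n=2d$ and $S=[1,2d-1]$, and let $A$ be $\gamma$-approximate for $S$.

The first consumer puts weight 1 on the counts $0$ and $2d-1$, and 0 elsewhere. Since $2d-1>d$, the legal function $i\mapsto T^i(0)$ gives her error 0. So $A$ must give her error 0 as well. By (2), there is an event $E$ that has probability 1 at count $0$ and probability 0 at count $2d-1$.

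The second consumer puts weight 1 on the count $d$, weight $\alpha^d$ on the counts $0$ and $2d$, and 0 elsewhere. The legal function $i\mapsto T^{\min\{i,2d-i\}}(0)$ shows that her optimum is at most $\lambda$.

Let $t$ be any transformation for $A$, and let $\phi$ be the function it induces. Let $\phi_1$ be induced by using $t$ on $E$ and saying *yes* off $E$. Let $\phi_2$ be induced by using $t$ off $E$ and saying *yes* on $E$. All three functions are legal, and

$$1-\phi=(1-\phi_1)+(1-\phi_2).$$

By the choice of $E$, we have $\phi_1(0)=\phi(0)$ and $\phi_2(2d-1)=\phi(2d-1)\le T(\phi(2d))$. So $\phi_1(d)\le T^d(\phi(0))$ and $\phi_2(d)\le T^d(\phi(2d))$. Since $T^d$ is $\alpha^d$-Lipschitz,

$$1-\phi(d)\ \ge\ 2\lambda-\alpha^d\big(\phi(0)+\phi(2d)\big).$$

Thus the second consumer's weighted error is at least $2\lambda$, and $\gamma\ge2$. □

## 5. RELATED WORK

Differential privacy is due to Dwork et al. [5]. Ghosh et al. [7] introduced universal optimality and proved it for the geometric mechanism with monotone losses. Gupte and Sundararajan [8] obtained the analogue for minimax consumers, and Schmutte and Yoder [10] treated supermodular payoffs. Brenner and Nissim [3] showed that exact universal optimality fails for sums and histograms, and Fernandes et al. [6] studied the question for metric differential privacy.

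The closest work is that of Zeng et al. [12], from which we take the model. Their Theorems 2 and 3 rule out ratio 1 for count-range queries, their Theorem 4 gives ratio 2, and their Theorem 7 gives ratio 1 for threshold queries. We know of no later improvement of these bounds. Our Theorem 1 sharpens the first three of these theorems and contains the last as the case $k=1$. Recently, Zhang [13] found exact competitive ratios for a universal release under local differential privacy. In that setting all inputs are neighbors and the ratio compares gains in value rather than errors, so those results do not apply here.

Several of our tools come from earlier work. The three-term inequality that defines $\mathcal C$ is the criterion of Gupte and Sundararajan [8] for derivability from the geometric mechanism. Lemma 2 is a discrete version of a standard argument for obstacle problems, associated with the Lewy–Stampacchia inequality [9]. The extremal behavior of yes/no mechanisms along a path, which underlies Lemma 3, is known from [1, 12], and on general graphs from D'Oliveira et al. [4] and Torkamani et al. [11]. Awan and Slavković [1] showed that optimal one-sided tests are transformations of a count with Tulap noise, and Awan and Vadhan [2] extended this to other privacy definitions. Section 4.1 applies their noise to conditions that are not one-sided.

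## 6. CONCLUSION

We have determined the worst-case cost of serving all consumers of a count-range query from one private release. The optimal ratio is given by (1), and the geometric mechanism attains it. The same mechanism has the optimal ratio $\beta_k<2$ for queries with any number $k$ of boundaries. Under approximate differential privacy, the optimal ratio is 2 already for count-range queries.

For one fixed range and a mechanism designed for it, Corollary 1 and Proposition 2 locate the best ratio when the range is wide or very narrow. We have not determined it for widths of order $1/\ln\alpha$. It would also be interesting to find exact ratios for queries with more than two answers.
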